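# Rank-1, Diagonal or Conformal: The Linear Tensor Networks with an Implicit Potential at Generic Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

In over-parameterized regression with the square loss, the implicit bias of gradient flow is usually described by a potential: a data-independent function that the learned predictor minimizes among all interpolators. Potentials are known for diagonal and for rank-1 linear networks. We determine which other architectures have one. We consider scalar-output linear tensor networks, meaning all models whose predictor is linear in each layer, with any depth, sparsity pattern and weight sharing within layers. We assume only that the Jacobian has generic rank at least three.

A potential exists on a non-null set of initializations if and only if the network belongs to one of three explicit families. The first consists of parallel scalar networks multiplied by a common scalar gain, and contains the diagonal and rank-1 networks. The other two are built from conformal maps. They add nothing to the first unless the network has at least $2^{d/2}$ parameters, where $d$ is the dimension spanned by its predictors. A single formula gives the potential in all three families.

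The classification also determines the leading effect of sampling noise, at generic initializations and for generic underdetermined datasets with at least two samples and labels near the initial predictions. As the learning rate $\eta$ tends to zero, SGD stays within $O(\eta)$ of the gradient flow solution in the three families. In every other architecture it has nonzero Gaussian fluctuations of order $\sqrt\eta$.

## 1 Introduction

An over-parameterized model fits its training data in many ways, and the optimizer selects one of them. The most complete accounts of this *implicit bias* concern linear networks, which compute $x\mapsto\langle\theta(w),x\rangle$ for a nonlinear map $\theta$ of the weights. They state that gradient flow (GF) converges to

$$\theta(\infty)=\arg\min_\theta V(\theta)\quad\text{s.t. } X\theta=y, \tag{1}$$

where the *potential* $V$ may depend on the architecture and the initialization, but not on the data.

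Two models are the standard sources of such formulas. Diagonal networks have potentials that interpolate between the $\ell_1$ and $\ell_2$ norms [17]. The rank-1 networks of Lyu and Zhu [9] have a radial potential with a linear tilt. In both models, the effect of stochastic gradient descent (SGD) has been described as a change of the potential proportional to the learning rate [9, 12].

Since the two biases differ so much, Lyu and Zhu asked what happens for other architectures and whether one approach can handle them all. They also asked whether sampling noise always weakens the dependence on the initialization. Behind these questions is a more basic one: *which architectures have a potential?*

**Our contributions.** We answer this question, at generic initialization, for the linear tensor networks of Yun, Krishnan and Mobahi [18] whose Jacobian has generic rank at least three. This class includes fully connected, pruned, convolutional and tensor-factorized networks of every depth.

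- For GF, we list all networks that have a potential on a non-null set of initializations (Theorem 1). No convexity, continuity or mirror-flow structure is assumed of $V$. Every network on the list has a potential that is the convex conjugate of
$$Q(p)=\Psi\Big(\sum_j H_j(\langle\alpha_j,p\rangle)\Big)$$
(Theorem 2). The inner sum is the diagonal mechanism and the outer function is the rank-1 mechanism. With fewer than $2^{d/2}$ parameters, the architecture itself must be a composition of these two (Corollary 1).

- For SGD with small learning rate $\eta$, on generic data near the initial predictions, the same list separates two behaviors (Theorem 3). Networks on the list deviate from GF by $O(\eta)$. All others fluctuate at the larger scale $\sqrt\eta$. For two-layer conformal networks we give an exact identity for the SGD iterates, which shows that noise can either weaken or strengthen the influence of the initialization (Proposition 1).

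**Organization.** Section 2 sets up the problem. Section 3 treats GF, Section 4 treats SGD, and Section 5 concludes. All proofs are in the Appendix.

### Related Works

Earlier work gives sufficient conditions for (1). The use of commuting matrices goes back to [3], and [17] computes the potential of diagonal networks. The regression results of [18] cover orthogonally decomposable tensor networks with a particular initialization. Azulay et al. [1] introduced time warping and applied it to a single linear neuron and to balanced two-layer networks. This was extended to deep rank-1 networks in [9] and to further unbalanced initializations in [6]. Well-posedness and convergence of time-warped mirror flows are studied in [16]. Our construction of the potential for the first family combines these ideas.

Among necessary conditions, the closest is that of Li, Wang, Lee and Arora [8]. They prove that commuting parametrizations give mirror flows, and they obtain a Lie bracket obstruction to being a mirror flow. Rank-1 networks fail that test and nevertheless have a potential, so it does not decide our question. The works [10, 14] ask when GF induces closed dynamics on the predictor or on a lifting of it, which is a property of trajectories rather than of their limits. Vardi and Shamir [15] rule out nontrivial implicit regularizers for certain small ReLU models. We are not aware of an earlier classification of the architectures that satisfy (1).

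Our conformal networks are the multilinear harmonic morphisms of differential geometry [2]. The quadratic ones were classified through Clifford systems by Ou and Wood [11], from whom we borrow the word *umbilical*. Analyzing SGD through the limit map of GF is an idea from [5, 7].

## 2 Preliminaries and Setup

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $M\succ0$ for positive definiteness. Vector fields act on functions by directional differentiation. A property holds *generically* if it holds outside a proper algebraic subset. The convex conjugate of $Q$ is $Q^*$.

**Over-parameterized regression.** The data matrix $X\in\mathbb R^{n\times d}$ has linearly independent rows $x_i$, with $n<d$. The residuals are $r_i=\langle x_i,\theta(w)\rangle-y_i$. We put $\ell_i=r_i^2/2$ and $\mathcal L=\frac1n\sum_i\ell_i$. GF is $\dot w=-\nabla\mathcal L(w)$ with $w(0)=w_0$, and $\theta_0=\theta(w_0)$.

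**Linear tensor networks.** A *network* is a multilinear map
$$\theta:E_1\times\dots\times E_L\to\mathbb R^d,\qquad w=(w_1,\dots,w_L),$$
where the *layers* $E_k$ are finite-dimensional Euclidean spaces. We assume that the values of $\theta$ span $\mathbb R^d$, since other input directions can be discarded. Let $\rho$ be the generic rank of the Jacobian $D\theta$. **We assume throughout that $\rho\ge3$.**

For $u\in\mathbb R^d$, let $Z_u=\nabla\langle u,\theta\rangle$, and let $Z_u^k$ be its component in layer $k$. Define
$$K=D\theta\,D\theta^T=\sum_kK_k,\qquad \langle u,K_kv\rangle=\langle Z^k_u,Z^k_v\rangle,$$
$$B(u,v)=Z_u(Kv)-Z_v(Ku)=D\theta\,[Z_u,Z_v].$$
Note that $K_k$ does not depend on $w_k$. For another network $g$ we write $K^g$, $B^g$, and so on.

**Definition 1 (Potential).** *An initialization $w_0$ has a potential for $n$ samples if there is a function $V:\mathbb R^d\to[-\infty,\infty]$ with the following property. For every $X\in\mathbb R^{n\times d}$ with $XK(w_0)X^T\succ0$ and every $y$ sufficiently close to $X\theta_0$, the GF limit $\theta(\infty)$ is the unique minimizer in (1).*

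GF does converge on these datasets (Lemma 1). The definition asks very little, which strengthens the impossibility half of our result.

**Definition 2 (Solvable networks).** *A network $g$ is*

- ***parallel** if $g(w)=\sum_j\alpha_j\,g_j(w^{(j)})$, where the $\alpha_j\in\mathbb R^d$ are fixed, the $g_j$ are nonzero scalar multilinear forms, and the blocks $w^{(j)}$ occupy mutually orthogonal subspaces of each layer;*
- ***conformal** if $K^g(w)=\Lambda(w)\,C$ for a scalar function $\Lambda$ and a constant matrix $C\succ0$;*
- ***umbilical** if it is conformal and the vectors $Dg\,\nabla\Lambda$ and $g$ are linearly dependent at every $w$.*

*A **gain** is a nonzero scalar multilinear form $\xi(\zeta)$ in additional layers $\zeta$, or a nonzero constant. A network is **solvable** if it is*

*(A) a gain times a parallel network, or (B) conformal, or (C) a gain times an umbilical network.*

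Diagonal networks are parallel, and so is every one-layer network. The rank-1 network of [9] is $\theta=\xi\,v_1$ with $\xi=\langle w_L,u_{L-1}\rangle\cdots\langle v_2,u_1\rangle$, so it has type (A).

A product of $L$ quaternions is umbilical, with $d=4$. In any dimension, so is $\theta_i=a^TF_ib$ for square matrices satisfying $F_iF_j^T+F_jF_i^T=2\delta_{ij}I$. A sum of two such networks with separate weights and different scales is conformal but not umbilical.

## 3 Implicit Bias of GF for Linear Tensor Networks

### 3.1 Which networks have a potential

**Theorem 1 (Classification).** *Let $\theta$ be a linear tensor network with $\rho\ge3$, and fix $n$ with $2\le n<\rho$. The following are equivalent.*

*(a) The initializations that have a potential for $n$ samples do not form a Lebesgue null set.*

*(b) For all $w,u,v$,*
$$B(u,v),\ Ku,\ Kv\ \text{ are linearly dependent.} \tag{2}$$

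*(c) The network is solvable.*

*If these conditions hold, then $\rho=d$. If they fail, the initializations with a potential lie in a proper algebraic subset.*

Condition (2) is a polynomial identity and can be checked for any given architecture. It arises because (1) depends on the data only through the set of interpolators. Changing the weight of one sample must therefore leave the limit unchanged.

The main work is to solve (2). Rescaling the layers shows that (2) persists when each layer has its own learning rate $\lambda_k$. It then defines a vector that is a rational function of $\lambda$. After removing the gain, there are two possibilities. If this function has no pole, the gradient fields commute and the network splits into parallel branches. If it has a pole, the matrices $K_k$ are proportional up to a rank-one term, and we show that this term must vanish.

**Theorem 2 (A common formula for the potentials).** *Let $\theta$ be solvable and let $K(w_0)\succ0$. There are vectors $\alpha_j$, convex functions $H_j$ and a convex nondecreasing function $\Psi$, possibly taking the value $+\infty$, such that*
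$$V=Q^*,\qquad Q(p)=\Psi\Big(\sum_jH_j(\langle\alpha_j,p\rangle)\Big) \tag{3}$$
*has the following property. For every dataset on which GF converges to an interpolator, with $K\succ0$ along the trajectory and at its limit, $\theta(\infty)$ is the unique minimizer in (1).*

*In type (A), $H_j'$ is the value of $g_j$ along its own gradient ascent flow. In types (B) and (C) the $H_j$ are quadratic, and in type (B) $\Psi$ is the identity.*

**Effects of the branches and of the gain.** A constant gain makes $\Psi$ linear and gives the separable formulas of diagonal networks. A linear $g$ makes the $H_j$ quadratic and gives a tilted radial potential.

For example, the balanced depth-$L$ rank-1 network has $Q(p)=\|v_1(0)+p\|^{2L}/(2L)$ up to a constant. Its conjugate is the potential of [9, Theorem 1]. Both mechanisms appear in $\theta=\xi\,(a\odot b)$ with a scalar weight $\xi$. From $\xi=\xi_0>0$, $a=\alpha\mathbf 1$ and $b=0$, one obtains, again up to a constant,
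$$Q(p)=\tfrac13\Big(\xi_0^2+\alpha^2\sum_i\sinh^2p_i\Big)^{3/2}.$$

### 3.2 Consequences for common architectures

**Corollary 1 (Networks of moderate size).** *A network with $\rho\ge3$ and fewer than $2^{d/2}$ parameters is solvable if and only if it is a gain times a parallel network.*

**Corollary 2 (Pruned and convolutional networks).** *Let $d\ge3$.*

*(i) Delete any set of edges from a fully connected linear network, so that every input and every remaining neuron lies on an input–output path. The result is solvable if and only if each neuron before the first layer of width one depends on a single input coordinate. In particular, an unpruned network with $L\ge2$ is solvable exactly when its first hidden layer has one neuron.*

*(ii) A circular convolutional network $\theta=w_1*\dots*w_L$ with $L\ge2$, all filters of length at least two, and $w_L$ of full length is not solvable.*

Part (i) shows that the one-neuron bottleneck of the rank-1 model is necessary. A wider fully connected network can have a potential only on a null set of initializations, such as the balanced ones. Part (ii) shows that the regression result of [18] for convolutional networks, which assumes even data and a special initialization, has no analogue for general data and generic initialization.

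## 4 Implicit Bias of SGD for Linear Tensor Networks

**SGD.** Let $w_{t+1}=w_t-\eta\nabla\ell_{i_t}(w_t)$, where $t$ now counts steps and the $i_t$ are independent and uniform on $\{1,\dots,n\}$. Write $\theta^\eta$ for the limit of $\theta(w_t)$ when it exists. Let $\Pi(w)$ be the limiting predictor of GF started at $w$.

**Theorem 3 (Two scales for the effect of noise).** *Suppose that the GF trajectory $w(t)$ converges to an interpolating point $\bar w$ with $XK(\bar w)X^T\succ0$. As $\eta\to0$, SGD converges to an interpolator with probability tending to one, and*
$$\frac{\theta^\eta-\theta(\infty)}{\sqrt\eta}\Rightarrow\mathcal N(0,\Sigma),\qquad \Sigma=\frac1n\sum_{i=1}^n\int_0^\infty(D\Pi\,\nabla\ell_i)(D\Pi\,\nabla\ell_i)^T\big|_{w(t)}\,dt. \tag{4}$$

*(i) If the network is solvable and $K\succ0$ along the trajectory and at $\bar w$, then $\Sigma=0$ and $\theta^\eta-\theta(\infty)=O_P(\eta)$.*

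*(ii) If the network is not solvable and $2\le n<\rho$, then for generic $w_0$ we have $\Sigma\ne0$ for almost every $(X,y)$ in a neighborhood of $\{(X,X\theta_0):XK(w_0)X^T\succ0\}$.*

Thus the description of SGD as an $O(\eta)$ correction to GF is specific to the solvable networks. In other architectures, the leading difference is a centered fluctuation determined by the order of the samples.

**Does noise weaken the influence of the initialization?** Let $P$ be the orthogonal projector onto $\ker X$. For an interpolator $\theta$, the distance to the minimum-norm solution is $\|P\theta\|$. In a conformal network with $C=I$, GF keeps $P\theta$ equal to $P\theta_0$.

**Proposition 1 (An exact identity for SGD).** *A two-layer conformal network with $C=I$ is a finite sum $\theta=\sum_{\sigma>0}\theta^\sigma$ of conformal networks on orthogonal blocks $w^\sigma$, with factors $\Lambda^\sigma=\sigma\|w^\sigma\|^2$. For any step sizes and batches, let $u_t$ be the step size times the gradient of the batch loss with respect to $\theta$. Then*
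$$P\theta(w_T)=\sum_\sigma\prod_{t<T}\big(1-\sigma\|u_t\|^2\big)\,P\theta^\sigma(w_0). \tag{5}$$
*Under the hypothesis of Theorem 3, with $n\ge2$ and $y\ne X\theta_0$, both SGD and full-batch GD satisfy*
$$\theta^\eta=\theta(\infty)-\eta\,\mathcal I\sum_\sigma\sigma P\theta^\sigma(w_0)+o_P(\eta),$$
*with constants $\mathcal I_{\rm SGD}>\mathcal I_{\rm GD}>0$.*

With a single scale $\sigma$, sampling noise shrinks the component inherited from the initialization. This is the effect reported in [9].

With two scales $\sigma<\sigma'$, take $P\theta^\sigma(w_0)=e\ne0$ and $P\theta^{\sigma'}(w_0)=-ce$, where $\sigma/\sigma'<c<1$. The correction then points along $P\theta_0$, so noise enlarges the inherited component. The effect is therefore not universal, even among solvable networks.

## 5 Discussion & Conclusion

Diagonal and rank-1 networks were introduced as convenient examples. Within linear tensor networks at generic initialization, their two mechanisms account for every implicit bias that a potential can describe. The conformal networks are the only further architectures, and their potentials are again of the form (3). A theory of the remaining architectures must account for the weighting and the order of the samples.

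**Limitation.** We do not classify the exceptional null sets of initializations. Our results do not cover weights tied across layers, nonlinear activations, or potentials that describe the limit only approximately. Theorem 3 is asymptotic in the learning rate, and its part (ii) is local in the labels.

# Appendix

**Organization of Appendix.** Appendix A.1 proves (a)⇒(b) in Theorem 1, and A.2–A.5 prove (b)⇒(c). Appendix A.6 proves Theorem 2, and with it (c)⇒(a). Appendix A.7 proves the corollaries. Appendix B treats SGD.

## A Proofs for Section 3

### A.1 From a potential to the identity (2)

**Lemma 1.** *Let $\mathcal U$ be the set of triples $(w,X,y)$ whose GF converges to an interpolating point $\bar w$ with $XK(\bar w)X^T\succ0$. Then $\mathcal U$ is open, the convergence is locally uniformly exponential, and $\Pi$ is real analytic on $\mathcal U$.*

*Proof.* We have $\dot r=-\frac1nXK(w)X^Tr$, and locally $\|\dot w\|=O(\|r\|)$. On a small complex neighborhood of $(\bar w,X,y)$, the matrix $XKX^T$ has uniformly positive definite Hermitian part. So $r$ decays exponentially there, and trajectories from a smaller neighborhood stay inside and converge uniformly. Their limits are therefore holomorphic. For a general point of $\mathcal U$, compose with the analytic finite-time flow. ∎

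**Lemma 2.** *Let $K(w_0)$ have rank $\rho>n\ge2$, and suppose that (2) fails at $w_0$. There are datasets $(X_\mu,y_{\mu,s})$, $\mu\in[1,2]$, with $X_\mu K(w_0)X_\mu^T\succ0$ and $y_{\mu,0}=X_\mu\theta_0$, such that changing $\mu$ only rescales the second sample, and the GF limits for $\mu=1$ and $\mu=2$ differ for all small $s\neq0$.*

*Proof.* Choose $u,v$ violating (2). The condition depends only on their span, so we may take them orthonormal for the form $K(w_0)$. Choose $z$ orthogonal to $Ku$ and $Kv$ with $\langle z,B(u,v)\rangle\ne0$. Since $n<\rho$, there are $x_3,\dots,x_n$ that are $K(w_0)$-orthonormal and $K(w_0)$-orthogonal to $u,v,z$.

Use the inputs $u,\sqrt\mu\,v,x_3,\dots,x_n$, with labels such that the interpolators are given by
$$\langle u,\theta-\theta_0\rangle=\langle v,\theta-\theta_0\rangle=s,\qquad\langle x_i,\theta-\theta_0\rangle=0\quad(i\ge3).$$
After rescaling time by $n$, GF reads $\dot w=c_1Z_u+c_2Z_v+\sum_{i\ge3}c_iZ_{x_i}$. Along the trajectory $K(w)=K(w_0)+O(s)$. So, up to errors $O(s^2e^{-\gamma t})$ for some $\gamma>0$,
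$$c_1=se^{-t},\qquad c_2=s\mu e^{-\mu t},\qquad c_i=0\quad(i\ge3).$$
Hence $w(t)=w_0+s(1-e^{-t})Z_u(w_0)+s(1-e^{-\mu t})Z_v(w_0)+O(s^2)$. Moreover,
$$\tfrac{d}{dt}\langle z,\theta\rangle=c_1\langle z,Ku\rangle+c_2\langle z,Kv\rangle+\sum_{i\ge3}c_i\langle z,Kx_i\rangle,$$
and each inner product on the right vanishes at $w_0$. Expand them to first order and integrate. The coefficients of $s^2Z_v\langle z,Ku\rangle$ and $s^2Z_u\langle z,Kv\rangle$ are $\frac\mu{1+\mu}$ and $\frac1{1+\mu}$, and the other two coefficients equal $\frac12$. Therefore
$$\langle z,\theta(\infty)-\theta_0\rangle=s^2\Big(c+\frac{\langle z,B(u,v)\rangle}{1+\mu}\Big)+O(s^3),$$
with $c$ independent of $\mu$. ∎

For fixed $s$, these datasets have the same interpolators, so $w_0$ has no potential. If the polynomial identity (2) fails somewhere, it fails for generic $w_0$. This proves (a)⇒(b) and the last sentence of Theorem 1.

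### A.2 Reductions

For a vector $\omega$ and a symmetric matrix $M$, put
$$(\omega\wedge M)(u,v)=\langle\omega,u\rangle Mv-\langle\omega,v\rangle Mu.$$

**Lemma 3.** *(i) If $K\succ0$ and a skew bilinear map $B$ satisfies (2), then $B=\omega\wedge K$, where $(d-1)\langle\omega,u\rangle=\operatorname{tr}K^{-1}B(u,\cdot)$.*

*(ii) Over $\mathbb R$ or $\mathbb C$, if $\omega\ne0$, then $\omega\wedge M=0$ exactly when $M$ is a multiple of $\omega\omega^T$.*

*Proof.* (i) For $u\neq0$, the map $K^{-1}B(u,\cdot)$ kills $u$. It induces a map of $\mathbb R^d/\mathbb Ru$ for which every nonzero vector is an eigenvector. The induced map is thus a scalar, which equals $\langle\omega,u\rangle$ by taking traces. So $K^{-1}(B-\omega\wedge K)(u,v)$ lies in $\mathbb Ru$. By skew symmetry it also lies in $\mathbb Rv$, and hence it vanishes.

(ii) If $\omega\wedge M=0$ and $\langle\omega,u\rangle=1$, then $M=(Mu)\omega^T$, and symmetry gives the claim. The converse is immediate. ∎

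**Lemma 4.** *If (2) holds identically, then $\rho=d$.*

*Proof.* Near a generic $w$, the image of $\theta$ is a $\rho$-dimensional manifold $\mathcal M$ with normal space $\ker K$. Let $u\in\ker K$, so that $Z_u(w)=0$, and let $\mathrm{II}_u$ be the second fundamental form of $\mathcal M$ in the direction $u$. Then
$$\langle z,B(u,v)\rangle=-\nabla^2\langle u,\theta\rangle(Z_v,Z_z)=-\mathrm{II}_u(Kv,Kz).$$
Apply (2) to $(u',v)$ and to $(u'+u,v)$. It shows that $B(u,v)\in\operatorname{span}(Ku',Kv)$ whenever these two vectors are independent. As $\rho\ge3$, varying $u'$ gives $B(u,v)\in\mathbb RKv$. By linearity, $B(u,\cdot)=cK$ for a scalar $c$.

So $\mathrm{II}_u$ is either definite or zero. But $\mathcal M$ contains a segment of the ray through $\theta\ne0$, so $\mathrm{II}_u(\theta,\theta)=0$. Hence $\mathrm{II}=0$, and $\mathcal M$ is open in a linear subspace. Since $\theta$ is polynomial, this subspace contains its whole image, which spans $\mathbb R^d$. ∎

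**Separate learning rates.** We have $B=\sum_{k<l}B_{kl}$, where $B_{kl}$ is the tensor $B$ of the two-layer network obtained by freezing all layers except $k$ and $l$. Replace each $w_k$ by $t_kw_k$, and put $\pi=\prod_kt_k$. This multiplies $K_k$ by $\pi^2t_k^{-2}$ and $B_{kl}$ by $\pi^3t_k^{-2}t_l^{-2}$. So if (2) holds identically, it also holds for
$$K_\lambda=\sum_k\lambda_kK_k,\qquad B_\lambda=\sum_{k<l}\lambda_k\lambda_lB_{kl}, \tag{6}$$
first for positive $\lambda$ and then, being polynomial, for all $\lambda$. In particular, (2) survives the freezing of layers.

**Removing the gain.** Write $\theta=\xi g$, where $\xi$ is the greatest common divisor of the coordinates of $\theta$. Factors of a polynomial that is homogeneous in each layer are again homogeneous in each layer. So every layer occurs in exactly one of $\xi$ and $g$. Thus $\xi$ is a gain, and $g$ is a network with coprime coordinates, which we call *primitive*. We have
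$$K=\xi^2K^g+\|\nabla\xi\|^2gg^T. \tag{7}$$
Euler's identity puts $g$ in the range of $K^g$. So $K^g$ and $K$ have the same generic rank, and by (6), $g$ inherits (2).

A network is primitive if and only if every $K_k$ has generic rank at least two. Indeed, a layer of the gain has $\operatorname{rank}K_k\le1$. Conversely, if $\operatorname{rank}K_k^g\le1$ everywhere, then $g$ is parallel to a nonzero column of $\partial g/\partial w_k$. For primitive $g$, that column would be a polynomial multiple of $g$, although it does not involve $w_k$.

### A.3 Commuting networks are parallel

For a two-layer network, write
$$\langle u,g(a,b)\rangle=a^TF_ub=\tfrac12w^TA_uw,\qquad A_u=\begin{pmatrix}0&F_u\\F_u^T&0\end{pmatrix}.$$
Then $Z_u=A_uw$ and $\langle z,Kv\rangle=w^TA_zA_vw$. Differentiating gives
$$\begin{aligned}\langle z,B(u,v)\rangle&=\tfrac12w^T[[A_u,A_v],A_z]w\\&=a^T\big[(F_uF_v^T-F_vF_u^T)F_z+F_z(F_v^TF_u-F_u^TF_v)\big]b.\end{aligned} \tag{8}$$

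**Lemma 5.** *In any dimension, a network $g$ is parallel if and only if $B_{kl}\equiv0$ for all $k<l$.*

*Proof.* In a parallel network, the matrices $A_u$ of any pair of layers commute, so (8) vanishes. For the converse we may assume $L\ge2$.

*Step 1: two layers.* By (8), the symmetric matrix $[[A_u,A_v],A_u]$ is zero. Its trace against $A_v$ is $\operatorname{tr}[A_u,A_v]^2$, so the skew matrix $[A_u,A_v]$ vanishes. Equivalently, all $F_uF_v^T$ and $F_u^TF_v$ are symmetric.

Diagonalize the $A_u$ simultaneously, with eigenvalues $u\mapsto\langle\alpha,u\rangle$. For a line $\mathfrak l\subset\mathbb R^d$, consider the sum of the eigenspaces with $\alpha\in\mathfrak l\setminus\{0\}$. The map $(a,b)\mapsto(a,-b)$ exchanges $\alpha$ and $-\alpha$, so this sum is a product of subspaces of the two layers. Let $P_{\mathfrak l}$ and $P'_{\mathfrak l}$ be their orthogonal projectors. Then
$$g=\sum_{\mathfrak l}g_{\mathfrak l},\qquad g_{\mathfrak l}(a,b)=g(P_{\mathfrak l}a,P'_{\mathfrak l}b)=g(P_{\mathfrak l}a,b)=g(a,P'_{\mathfrak l}b)\in\mathfrak l.$$

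Call $a$ *pure* if $g(a,\cdot)$ takes its values in a line $\mathfrak l$. Pure vectors span the first layer. For such an $a$, the last expression shows that $g_{\mathfrak l'}(a,\cdot)=0$ for $\mathfrak l'\ne\mathfrak l$, and hence $g_{\mathfrak l}(a,\cdot)=g(a,\cdot)$.

*Step 2: the decomposition does not depend on the pair.* For each pair $\{k,l\}$ and each $w$, Step 1 defines components $g^{kl}_{\mathfrak l}(w)$ that are linear in $w_k$ and $w_l$. Freeze all but three layers $l,k,m$, and let $T_u:E_k\otimes E_m\to E_l$ be the flattening of $\langle u,g\rangle$.

Consider the skew form $\Omega=T_u^TT_v-T_v^TT_u$. Step 1 for the pairs $\{l,k\}$ and $\{l,m\}$ shows that $\Omega(b\otimes c,b'\otimes c')=0$ when $c=c'$ or $b=b'$. So $\Omega$ changes sign under each of the exchanges $b\leftrightarrow b'$ and $c\leftrightarrow c'$. It is therefore symmetric as well as skew, and it vanishes. The matrix $T_uT_v^T$ is also symmetric, because it is the sum of the symmetric matrices $F_u(c)F_v(c)^T$ over an orthonormal basis of $E_m$.

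Step 1 thus applies to the two-layer network on $E_l\times(E_k\otimes E_m)$. So $E_l$ is spanned by vectors $a$ for which $g(a,\cdot,\cdot)$ takes its values in a line. On these vectors $g^{lk}_{\mathfrak l}=g^{lm}_{\mathfrak l}$, and by linearity they agree everywhere.

Consequently $g_{\mathfrak l}$ is independent of the pair, and is linear in every layer. At each $w$, at most $\dim E_1$ of the $g_{\mathfrak l}(w)$ are nonzero. Finitely many nonzero polynomials are simultaneously nonzero at a generic point, so only finitely many $g_{\mathfrak l}$ are nonzero. Write them as $\alpha_jg_j$.

*Step 3: the branches use orthogonal weights.* Fix $i\ne j$. Let $S_l,T_l:\bigotimes_{k\ne l}E_k\to E_l$ be the flattenings of $g_i$ and $g_j$. We prove that $\Gamma_l=S_l^TT_l$ vanishes, by induction on the number of unfrozen layers. For two layers this is Step 1.

For more layers, the induction hypothesis says that $\Gamma_l(\bigotimes b_k,\bigotimes b_k')=0$ whenever $b_m=b_m'$ for some $m$. Hence $\Gamma_l^T=\pm\Gamma_l$, and every partial trace of $\Gamma_l$ vanishes. Now $S_lT_l^T$ is a partial trace of $\Gamma_k$ for $k\ne l$, so it is zero. Thus
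$$\|\Gamma_l\|_F^2=\pm\operatorname{tr}\Gamma_l^2=\pm\operatorname{tr}(T_lS_l^T)^2=0.$$
So the ranges of $S_l$ and $T_l$ are orthogonal in every layer. ∎

In a parallel network, $K_k=\sum_j\|\nabla_kg_j\|^2\alpha_j\alpha_j^T$. If $L\ge2$, scaling the blocks lets these coefficients take arbitrary nonnegative values. We use this fact several times.

### A.4 Primitive networks are parallel or conformal

**Lemma 6.** *Let $g$ be primitive, with $\rho=d\ge3$, and suppose that it satisfies (2). Then $g$ is parallel or conformal.*

*Proof.* Suppose that $g$ is not parallel. At a generic $w$ we then have $K\succ0$, every $K_k$ has rank at least two, and some $B_{kl}$ is nonzero.

*Step 1: the pole.* Fix such a $w$. By (6) and Lemma 3, $B_\lambda=\omega_\lambda\wedge K_\lambda$, where $\omega_\lambda$ is rational and homogeneous of degree one in $\lambda$.

If $\omega_\lambda$ were a polynomial, it would equal $\sum_k\lambda_k\omega_k$. The coefficient of $\lambda_k^2$ would give $\omega_k\wedge K_k=0$, so $\omega_k=0$ for all $k$ by Lemma 3(ii). This contradicts $B_\lambda\not\equiv0$.

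So the reduced denominator of $\omega_\lambda$ has an irreducible complex factor $h$. Clear denominators and apply Lemma 3(ii) at generic points of $\{h=0\}$. It follows that $\operatorname{rank}K_\lambda\le1$ on this hypersurface. Hence $h^{d-1}$ divides $\det K_\lambda$, which has degree $d$.

Since $2(d-1)>d$, the factor $h$ is linear and proportional to its complex conjugate. A linear space of symmetric matrices of rank at most one has dimension at most one. We conclude that $\operatorname{span}\{K_k\}$ is either a line, or a plane containing a rank-one matrix.

If it is a line generically, then $K/\operatorname{tr}K=K_k/\operatorname{tr}K_k$ is independent of $w_k$ for every $k$. It is then constant, and $g$ is conformal. It remains to exclude the plane.

*Step 2: reduction to two layers.* Choose two layers whose matrices generically span the plane, and freeze the others at generic values. This gives a two-layer network $a^TF_ub$ that satisfies (2), with layer matrices
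$$\langle u,M(b)v\rangle=\langle F_ub,F_vb\rangle,\qquad\langle u,N(a)v\rangle=\langle F_u^Ta,F_v^Ta\rangle.$$
For generic $(a,b)$, both have rank at least two, they are not proportional, and their span contains a rank-one matrix. Also $M+N\succ0$, because their span contains a definite matrix. From now on $B$ refers to this network.

We claim that $B\not\equiv0$. Otherwise the network is parallel, and we can arrange $N=\sum_j\alpha_j\alpha_j^T\succ0$ and $M=N+\alpha_1\alpha_1^T-\frac12\alpha_2\alpha_2^T$, with $\alpha_1,\alpha_2$ independent. Then $N^{-1}M$ has three distinct eigenvalues, and at least three at nearby points. This excludes a rank-one matrix in the span.

Fix a generic $(a,b)$, and let $K',K''$ be non-proportional positive combinations of $M$ and $N$. By (6), $B=\omega'\wedge K'=\omega''\wedge K''$ with $\omega',\omega''\ne0$. Evaluating at independent $u,v\perp\omega'$ gives $u,v\perp\omega''$, so $\omega''=c\omega'$. By Lemma 3(ii), $K'-cK''$ is a nonzero multiple of $\omega'\omega'^T$. Thus $M$ and $N$ are nonzero multiples of $K'$ modulo $\omega'\omega'^T$.

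Let $\nu(a,b)$ be a polynomial vector with coprime entries that is parallel to the rational vector $\omega'$. We have shown that, generically,
$$\nu\nu^T\in\operatorname{span}(M,N),\qquad B=\varphi\,\nu\wedge M=\psi\,\nu\wedge N, \tag{9}$$
for nonzero rational functions $\varphi,\psi$. There are three cases.

*Step 3: the direction of $\nu$ depends on both $a$ and $b$.* The map $\omega\mapsto\omega\wedge M(b)$ is injective, and $B$ is linear in $a$. So $\varphi\nu$ is linear in $a$ over the field $\mathbb R(b)$. By Gauss's lemma, $\varphi$ is polynomial in $a$. Since $\nu$ has positive degree in $a$, we get $\varphi=\varphi(b)$. Likewise $\psi=\psi(a)$.

By (9) and Lemma 3(ii), locally
$$\varphi(b)M(b)-\psi(a)N(a)=\pm\mu\mu^T,$$
where $\mu\neq0$ is smooth and parallel to $\nu$. Take a directional derivative $\partial$ in $a$ and another, $\partial'$, in $b$. The left side becomes zero. So the form $\partial\mu\,\partial'\mu^T+\partial'\mu\,\partial\mu^T$ vanishes on $\mu^\perp$, which forces $\partial\mu$ or $\partial'\mu$ to be parallel to $\mu$. At a generic point, the directions can be chosen so that neither is. This is a contradiction.

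*Step 4: the direction of $\nu$ depends on exactly one layer, say $b$.* For generic $a,a',b$, both $N(a)$ and $N(a')$ lie in the span of $M(b)$ and $\nu(b)\nu(b)^T$. If they were not proportional, their span would contain $\nu(b)\nu(b)^T$ for all generic $b$. That is impossible, because three pairwise non-parallel vectors have linearly independent squares.

Hence $N(a)=(a^TDa)\,C$ for constant positive semidefinite $D$ and $C$. If $\langle u,Cu\rangle=0$, then $F_u=0$ and so $u=0$. We may therefore change input coordinates so that $C=I$, which gives
$$F_uF_v^T+F_vF_u^T=2\langle u,v\rangle D.$$
By (9), $B=\omega\wedge I$ with $\omega$ bilinear and parallel to $\nu(b)$. Since $\nu$ is nonconstant with coprime entries, $\omega=\chi(a)\nu(b)$ for a linear form $\chi$.

For orthonormal $u,v$, equation (8) with $z=u$ now reads
$$a^T(3F_vF_u^TF_u+DF_v)\,b=\chi(a)\langle\nu(b),v\rangle.$$
Taking $\chi(a)=0$ and $b=F_v^Ta$ gives $3\|F_uF_v^Ta\|^2+\|Da\|^2=0$. So $\operatorname{rank}D\le1$. Every $F_ub$ lies in the range of $D$, so $\operatorname{rank}M\le1$. This is a contradiction.

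*Step 5: the direction of $\nu$ is constant.* Let $U=\nu^\perp$, which has dimension at least two. By (9), the forms $M(b)|_U$ and $N(a)|_U$ are generically proportional and positive definite. So $M(b)|_U$ is a multiple of one fixed definite form for all $b$.

On the other hand, $B(u,v)=0$ for $u,v\in U$. By Lemma 5, the network restricted to inputs in $U$ is parallel. Then $M(b)|_U$ has rank one for some $b$, which is the final contradiction. ∎

### A.5 Proof of (b)⇒(c) in Theorem 1

By A.2 and Lemma 6, $\theta=\xi g$ with $g$ parallel or conformal. It remains to show that $g$ is umbilical if it is conformal and $\xi$ is not constant.

In that case $B^g=\omega^g\wedge K^g$ with $\omega^g=Dg\nabla\Lambda/\Lambda$. Put $\kappa=\|\nabla\xi\|^2$. Differentiating (7) along $Z_u=\xi Z_u^g+\langle g,u\rangle\nabla\xi$ gives
$$B=(\xi^3\omega^g+\xi\kappa g)\wedge K^g.$$
At a generic point, Lemma 3 also gives $B=\omega\wedge(\xi^2K^g+\kappa gg^T)$.

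Comparing the two at independent $u,v\perp g$ shows that $\omega-\xi\omega^g$ is parallel to $g$. Comparing them at a fixed $u$ with $\langle g,u\rangle=1$ then gives
$$c\,K^gv=\xi\kappa\langle\omega^g,v\rangle\,g\qquad\text{for all }v\perp g,$$
with $c$ independent of $v$. The left side has rank $d-1\ge2$ unless $c=0$. So both sides vanish, and $\omega^g$ is parallel to $g$. ∎

### A.6 Proof of Theorem 2

We first show that in an umbilical network, the factor $\Lambda$ evolves as a function of a single scalar. Take $C=I$ and write $g_u=\langle u,g\rangle$. For a set $S$ of layers, let $R_S$ be the average of $\|g\|^2$ over independent standard Gaussian $w_k$, $k\in S$.

**Lemma 7.** *If $g$ is umbilical, there are constants $c_{S,m}>0$ such that*
$$Z_u^mR_S=c_{S,m}\,R_{S\cup\{m\}}\,g_u\qquad\text{for all }m\notin S. \tag{10}$$

*Proof.* Scaling the layers shows that $K_k=\Lambda_kI$ for each $k$, with $\Lambda_k=R_{\{k\}}/d$. For a pair $(a,b)=(w_l,w_m)$, it follows that $F_uF_u^T=\|u\|^2D$ and $F_u^TF_u=\|u\|^2D'$ for some matrices $D,D'$. This has two consequences.

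First, $DF_u=F_uD'$, so $Z^m_u\Lambda_l=Z^l_u\Lambda_m$. Scaling separates the contributions of different pairs to $Dg\nabla\Lambda$. Hence
$$\text{the linear forms }u\mapsto Z_u^m\Lambda_l\ \text{ and }\ u\mapsto g_u\ \text{ are linearly dependent.} \tag{11}$$
Second, $[Z_u^l,Z_v^m]=(-F_uF_v^Ta,\ F_v^TF_ub)$, and therefore
$$[Z_u^l,Z_v^m]+[Z_v^l,Z_u^m]=0\qquad\text{for }u\perp v. \tag{12}$$

We use induction on the size of $A=S\cup\{m\}$. Freeze the layers outside $A$ at generic values. For $k\in A$, write $R_{A\setminus k}=w_k^TD_kw_k$. Then $D_k\succeq0$, $\operatorname{tr}D_k=R_A$, and $\ker D_k$ consists of those $w_k$ for which $g$ vanishes identically. Also
$$Z_u^kR_{A\setminus k}=2g_u[D_k],$$
where $g[D_k]$ denotes $g$ with $w_k$ replaced by $D_kw_k$. So it suffices to show that $D_m$ has only one nonzero eigenvalue. Then (10) holds, with $c_{S,m}$ equal to $2$ divided by the generic rank of $D_m$.

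If $|A|=1$, then $D_m=J^TJ$, where $J=\partial g/\partial w_m$ satisfies $JJ^T=\Lambda_mI$. The claim follows.

Let $|A|\ge2$ and $l\in A\setminus m$. By induction, $\Phi=R_{A\setminus\{l,m\}}$ satisfies
$$Z^m_u\Phi=cR_{A\setminus l}\,g_u,\qquad Z^l_u\Phi=c'R_{A\setminus m}\,g_u,\qquad c,c'>0.$$
Put $e=c\,g[D_l]-c'g[D_m]$. Apply (12) to $\Phi$, and use that $Z^k_ug_v=0$ for $u\perp v$. This gives $u^T(eg^T+ge^T)v=0$ for all $u\perp v$. So $eg^T+ge^T$ is a multiple of $I$. Its rank is less than $d$, so $e=0$.

Hence $g$ vanishes on eigenvectors of $D_l$ and $D_m$ unless their eigenvalues have the ratio $c'/c$. This holds for each $l\in A\setminus m$. So $g=\sum_\sigma g^\sigma$, where $\sigma$ runs over the nonzero eigenvalues of $D_m$, and the $g^\sigma$ are nonzero conformal networks on mutually orthogonal blocks of the layers in $A$.

Suppose there are two eigenvalues $\sigma\ne\sigma'$. The function $Z_u^m\Lambda_l$ is a sum over blocks. By (11), its term on block $\sigma$ is generically $s_\sigma g^\sigma_u$, for a scalar function $s_\sigma$ of that block. With only these two blocks nonzero, $g^\sigma$ and $g^{\sigma'}$ are generically independent, so (11) forces $s_\sigma=s_{\sigma'}$. These functions have disjoint variables, so they equal a common constant.

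If $|A|=2$, this contradicts $s_\sigma=2\sigma/d$. If $|A|\ge3$, the case of size two shows that $s_\sigma$ is a positive multiple of $R_{\{l,m\}}$ restricted to the block. This is a nonzero homogeneous polynomial of positive degree, and again we have a contradiction. ∎

*Proof of Theorem 2.* Consider any trajectory $\dot w=Z_{u(t)}(w)$ from $w_0$ that stays in $\{K\succ0\}$. GF is the case $u=-\frac1nX^Tr$. We construct $Q$, depending only on $w_0$, such that
$$\theta(w(t))=\nabla Q(p(t)),\qquad p(0)=0,\qquad \dot p(t)\in\mathbb R\,u(t). \tag{13}$$

In type (B), take $\dot p=\Lambda u$ and $Q(p)=\langle\theta_0,p\rangle+\frac12p^TCp$.

In types (A) and (C), equation (7) shows that $\xi$ does not vanish on the trajectory, and we may take it positive. Define $\tau$ by $\dot\tau=\xi\langle g,u\rangle$ and $\tau(0)=0$. The weights of the gain satisfy $\dot\zeta=\dot\tau\,\nabla\xi/\xi$. So they equal $\zeta(\tau(t))$, where $\zeta(\tau)$ is the maximal solution of $d\zeta/d\tau=\nabla\xi/\xi$ in $\{\xi>0\}$ with the given initial value. The function $\xi(\zeta(\tau))$ is positive and nondecreasing.

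- *Type (A).* Let $\phi_j(s)$ be the maximal gradient ascent curve of $g_j$ from $w_0^{(j)}$. Put $H_j(s)=\int_0^sg_j(\phi_j(s'))\,ds'$, which is convex, and $H(p)=\sum_jH_j(\langle\alpha_j,p\rangle)$. With $\dot p=\xi u$, block $j$ equals $\phi_j(\langle\alpha_j,p\rangle)$. Hence $g=\nabla H(p)$. In this case set $\Lambda(\tau)=1$.

- *Type (C).* With $\dot p=\xi\Lambda u$, we have $g=\nabla H(p)$ for $H(p)=\langle g(w_0),p\rangle+\frac12p^TCp$. By Lemma 7, the vector $(R_S)_S$ solves a linear system with constant coefficients in the time $\tau$. So $\Lambda=\frac1d\sum_kR_{\{k\}}$ is a function $\Lambda(\tau)$ determined by $w_0$.

In both cases $\frac d{dt}H(p)=\Lambda(\tau)\dot\tau$. Work on the largest interval around $0$ on which $\zeta(\tau)$ exists and $\Lambda(\tau)>0$. Define $\Psi$ by
$$\Psi(0)=0,\qquad\Psi'\Big(\int_0^\tau\Lambda\Big)=\xi(\zeta(\tau)).$$
Then $\Psi$ is convex and increasing, and $Q=\Psi\circ H$ satisfies (13).

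Extend each $H_j$ by $+\infty$ outside its interval. Extend $\Psi$ by $+\infty$ to the right of its interval and by its limiting value to the left. This makes $Q$ convex on $\mathbb R^d$. Writing $C=\sum_{j=1}^d\alpha_j\alpha_j^T$ puts the quadratic cases in the form (3).

Now let GF converge as in the theorem. By Lemma 1, $u$ is integrable, so $p(t)$ converges to a point $\bar p$ in the row space of $X$. The trajectory stays in a compact subset of $\{K\succ0\}$. So the limiting arguments of $H_j$ and $\Psi$ lie inside their open intervals, and $\theta(\infty)=\nabla Q(\bar p)$. For every $\theta$ with $X\theta=y$,
$$Q^*(\theta)\ge\langle\bar p,\theta\rangle-Q(\bar p)=\langle\bar p,\theta(\infty)\rangle-Q(\bar p)=Q^*(\theta(\infty)).$$
Equality holds only if $\theta\in\partial Q(\bar p)=\{\theta(\infty)\}$. ∎

A solvable network has $K\succ0$ generically. For $y$ near $X\theta_0$, GF stays near $w_0$, so Theorem 2 applies. This proves (c)⇒(a) and completes the proof of Theorem 1.

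### A.7 Proofs of the corollaries

*Proof of Corollary 1.* The Hurwitz–Radon theorem [13] implies the following. If $u\mapsto F_u\in\mathbb R^{N\times N}$ is linear on $\mathbb R^d$ and $F_u^TF_u=\|u\|^2I$, then $d\le2\log_2N+2$.

Take two layers of a conformal network, with the others frozen generically and $C=I$. In the notation of Lemma 7, $DF_u=F_uD'$. So for an eigenvalue $\sigma>0$ and a unit vector $u$, the map $F_u/\sqrt\sigma$ is an isometry between the $\sigma$-eigenspaces of $D'$ and $D$. Both layers therefore have dimension at least $2^{d/2-1}$. With fewer than $2^{d/2}$ parameters, a conformal factor has just one layer and is parallel. ∎

*Proof of Corollary 2.* In both parts $\rho=d$.

(i) Cut the network at its first layer of width one, which may be the output, to get $\theta=\xi g$. If the stated condition holds, then $g$ is parallel, with one branch for each input.

Conversely, let $\theta$ be solvable, and assume that $g$ has at least two layers. No single vertex separates the inputs from a hidden layer of $g$, since that vertex would form a layer of width one. By Menger's theorem, two vertex-disjoint paths join the inputs to each hidden layer. So every $K_k^g$ has generic rank at least two, and $g$ is primitive.

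Weights supported on a single path make the last $K^g_k$ rank one, so $g$ is not conformal. By Lemma 6 it is parallel.

Suppose that a hidden neuron of $g$ depends on two inputs $i\ne j$. Pair the first layer with the layer leaving this neuron, and set all other weights to one. Then $F_{e_i}F_{e_j}^T$ is nonzero. Its nonzero rows are edges leaving $i$, and its nonzero columns are edges leaving $j$. So it is not symmetric, which contradicts Step 1 of Lemma 5.

(ii) Setting all other filters to the unit impulse shows that each $K_k$ has generic rank at least two, so $\theta$ is primitive. Taking $w_L$ constant and the other filters equal to the impulse makes $K_1$ rank one, so $\theta$ is not conformal.

If $\theta$ were parallel, $K_L$ would take the values $\alpha_j\alpha_j^T$ for vectors $\alpha_j$ spanning $\mathbb R^d$. But $K_L$ is always circulant. The range of a real circulant matrix of rank one is spanned by the constant or the alternating vector, and $d\ge3$. ∎

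## B Proofs for Section 4

### B.1 Proof of Theorem 3

**Convergence.** By Lemma 1, the closure of the GF trajectory has a compact neighborhood $\mathcal C$ near which $\Pi$ is analytic. For fixed $T$, Doob's and Grönwall's inequalities give $\max_{t\le T/\eta}\|w_t-w(\eta t)\|\to0$ in probability.

On a small ball around $\bar w$ inside $\mathcal C$, we have $\|\nabla\mathcal L\|^2\ge2c\mathcal L$ and $\|\nabla\ell_i\|^2\le c'\mathcal L$ for constants $c,c'>0$. For small $\eta$, it follows that $\mathbb E[\mathcal L(w_{t+1})\mid w_t]\le(1-c\eta)\mathcal L(w_t)$ on this ball. Start from $t_0=\lfloor T/\eta\rfloor$ and sum until the first exit from the ball. Conditionally on $w_{t_0}$,
$$\mathbb E\,\eta\sum_t\mathcal L(w_t)=O\big(\mathcal L(w_{t_0})\big),\qquad\mathbb E\,\eta\sum_t\sqrt{\mathcal L(w_t)}=O\big(\sqrt{\mathcal L(w_{t_0})}\big). \tag{14}$$
The second sum bounds the remaining path length up to a constant. Apply Markov's inequality, let $\eta\to0$, and then let $T\to\infty$. With probability tending to one, SGD stays in $\mathcal C$ and converges to an interpolator.

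**Fluctuations.** On this event, telescoping and Taylor's formula give
$$\theta^\eta-\theta(\infty)=\sum_t\big(\Pi(w_{t+1})-\Pi(w_t)\big)=-\eta\sum_tD\Pi(w_t)\nabla\ell_{i_t}(w_t)+O\Big(\eta^2\sum_t\mathcal L(w_t)\Big). \tag{15}$$
The remainder is $O_P(\eta)$ by (14). Since $\Pi$ is constant along GF, $D\Pi\nabla\mathcal L=0$. So the first term on the right, stopped on leaving $\mathcal C$, is a martingale.

After division by $\sqrt\eta$, its increments are $O(\sqrt\eta)$. Its conditional covariance up to $t_0$ converges in probability to the integral in (4) over $[0,T]$. A martingale array with uniformly vanishing increments and a deterministic limiting conditional covariance is asymptotically Gaussian with that covariance [4, Corollary 3.1]. By (14), the part after $t_0$ is negligible as $T\to\infty$. This proves (4).

**Part (i).** Shrink $\mathcal C$ so that every GF started near $\mathcal C$ stays, together with its limit, in $\{K\succ0\}$. From $w\in\mathcal C$, follow $Z_{x_i}$ for a short time and then run GF. Along this path, (13) holds for the function $Q$ of $w$, with $p$ in the row space of $X$. So the limit is the same unique minimizer $\Pi(w)$. Hence $D\Pi\,Z_{x_i}=0$ on $\mathcal C$, and the martingale in (15) vanishes.

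**Part (ii).** For generic $w_0$, Lemma 2 applies. The set $\{X:XK(w_0)X^T\succ0\}$ is connected, because $n<\rho$. So the datasets $(X,X\theta_0)$ lie in a single component $\mathcal D$ of the open set $\{(X,y):(w_0,X,y)\in\mathcal U\}$. By the complex estimates in Lemma 1, $\Sigma$ is analytic on $\mathcal D$. It suffices to show that it is not identically zero.

If it were, $D\Pi\nabla\ell_2$ would vanish along the GF of every dataset in $\mathcal D$. Multiply $\ell_2$ by $1+\varepsilon$, and let $w^\varepsilon$ be the resulting trajectory. The limit changes by $-\frac\varepsilon n\int_0^\infty(D\Pi\nabla\ell_2)(w^\varepsilon(t))\,dt$, which has zero derivative at $\varepsilon=0$. For small $s$, the limit in Lemma 2 would then be constant in $\mu\in[1,2]$. This is a contradiction. ∎

### B.2 Proof of Proposition 1

Conformality means that $A_u^2=\|u\|^2\mathbf D$ for a fixed matrix $\mathbf D\succeq0$, which therefore commutes with every $A_u$. Its eigenspaces give the decomposition $\theta=\sum_\sigma\theta^\sigma$.

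A gradient step replaces $w$ by $(I-A_u)w$, where $u=u_t$ lies in the row space of $X$. For $z\in\ker X$ we have $z\perp u$, so $A_z$ and $A_u$ anticommute. On the block $\sigma$,
$$(I-A_u)A_z(I-A_u)=(1-\sigma\|u\|^2)A_z.$$
This proves (5).

By the convergence argument of B.1, which also applies to GD, $\max_t\|u_t\|=O_P(\eta)$. The same argument shows that $\eta^{-1}\sum_t\|u_t\|^2$ converges in probability to
$$\mathcal I_{\rm SGD}=\int_0^\infty\frac1n\sum_i\|r_ix_i\|^2\,dt\qquad\text{or}\qquad\mathcal I_{\rm GD}=\int_0^\infty\Big\|\frac1n\sum_ir_ix_i\Big\|^2dt,$$
respectively, where $r$ is the GF residual. Since the $x_i$ are independent, $n\ge2$ and $r(0)\ne0$, Jensen's inequality gives $\mathcal I_{\rm SGD}>\mathcal I_{\rm GD}>0$.

Finally, $\theta^\eta-\theta(\infty)\in\ker X$ and $P\theta(\infty)=P\theta_0$. Expanding the products in (5) gives the stated formula. ∎
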